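\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{Pro}{Proposition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\title{Learning Linear Cell-Cell Communications from Irregular Cell Locations:\\ Identifiability with Feedback and the Minimax Cost of Spatial Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shared tissue environment can coordinate neighboring cells much as signaling does. Most corrections assume that its covariance is known or parametric, or that confounding fades at fine scales. We show that, in linear models, irregular cell locations can replace these assumptions. We first consider many cell types and genes, with unknown signaling kernels, feedback, and measurement error. Given the locations, the environment has an unknown stationary covariance. Kernels and covariances are continuous, even, and vanish at infinity. On an infinite regular grid the kernels are not identifiable. With irregular locations, every kernel leaving a cell type is identifiable if the environmental covariance within that type is linearly independent of the kernels within that type. This holds for one infinite ergodic tissue with finite signaling range in which every local arrangement can occur. For analytic kernels and covariances, it also holds under arbitrarily small jitter of sufficiently many cells. We then consider one-way signaling with exactly measured ligands and cells placed by homogeneous Poisson processes of known density. Here the environment is an arbitrary function of location, subject only to moment conditions. In a $d$-dimensional tissue of volume $n$, the minimax $L^2$ error for a bounded, compactly supported kernel of Sobolev smoothness $\alpha$ is of order $n^{-1/6}+n^{-\alpha/(2\alpha+d)}$. The first term is unavoidable even for a single coefficient.

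\smallskip
\noindent\textbf{Keywords.} Causal discovery; Feedback; Minimax rates; Spatial confounding; Spatial transcriptomics.
\end{abstract}

\section{Introduction}

Spatial transcriptomics records which cells are neighbors and what each of them expresses. When neighbors vary together, they may be signaling to each other, perhaps in both directions, or they may be responding to the same unmeasured niche. \citet{ni2026} introduced CASPER to separate these explanations. He proved that the effect of a ligand is identifiable when the covariance of the niche is known and distinguishable from independent noise. His model also fixes the direction of signaling and its decay with distance. An investigator seldom knows any of the three.

Work on spatial confounding offers two main ways to proceed. One places the covariance in a parametric family \citep{schnell2020,tang2026}. The other requires the exposure to be unconfounded at fine scales \citep{paciorek2010,guan2023,gilbert2025,datta2025}, which is hard to defend when a niche can be as small as the range of a ligand. Without such conditions the picture has been negative. \citet{huang2026} shows that on a regular lattice with an unknown residual spectrum, not even the sign of an effect is identifiable. \citet{asiaee2026} conclude that a static slide cannot in general separate signaling from a shared field. Other approaches to directional communication rely on genetic instruments \citep{sarkar2026} or on a specified reaction--diffusion model \citep{schlicke2026}. Linear systems with both cycles and hidden causes are usually learned from interventions \citep{hyttinen2012}.

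We start from Ni's observation that irregular cell locations are informative. If the environment is a field that cells sample, it correlates two cells in the same way whether or not a third cell is nearby. Signaling behaves differently, because the third cell emits and relays signals of its own. This difference gives two results.

Theorem~\ref{thm:id} identifies a linear communication network with feedback from covariances alone. The kernels, the stationary covariance of the environment, and the measurement error variances are all unknown. It requires even kernels and covariances, a linear-independence condition on the sending cell type, and either sufficiently varied local arrangements or analyticity. Theorem~\ref{thm:rate} determines how accurately one-way signaling can be estimated from a single tissue with Poisson cell locations. It imposes moment conditions on the environment, but no smoothness, stationarity, or mixing. For compactly supported kernels with at least $d/4$ derivatives, the minimax rate is $n^{-1/6}$.

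The closest ideas come from the study of peer effects, where feedback and shared conditions are also hard to separate \citep{manski1993}. Variation in group size or network structure can identify a few coefficients on a given network \citep{lee2007,bramoulle2009}, including through variance restrictions \citep{graham2008,rose2017}; see also \citet{rigobon2003}. In our problem both the interaction and the confounding are unknown matrix-valued functions of displacement. Treating locations as a natural experiment is due to work such as \citet{pollmann2020}, and our three-cell statistic is a recentered instrument in the sense of \citet{borusyak2023}. The additional difficulty here is that the level of ligand at a random location remains confounded, and this is what produces the slow rate.

\section{Method}\label{sec:method}

\paragraph{The structural model.}
A site $x=(s,\tau)$ consists of a position $s\in\R^d$ and one of finitely many cell types $\tau$. Cell $i$ occupies site $x_i$ and has an expression vector $X_i$, whose dimension depends on its type and is at most $p$. We observe the sites and the measurements $W_i$, where
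\begin{equation}\label{eq:sem}
X_i=\sum_j b(x_i,x_j)X_j+\mu_i+U(x_i)+\epsilon_i,
\qquad W_i=X_i+e_i .
\end{equation}
The matrix $b(x_i,x_j)$ is the direct effect of the expression of cell $j$ on that of cell $i$. The term $j=i$ represents autocrine signaling. We write $b(x,x')=b_{\tau\tau'}(s'-s)$ and call $b_{\tau\tau'}$ the kernel from type $\tau'$ to type $\tau$. No kernel is assumed to vanish, so reciprocal signaling and longer cycles are allowed.

Let $\mathbf B$ be the block matrix of the $b(x_i,x_j)$. We assume that each $\mathbf I-b(x,x)$ is invertible. We also assume that, almost surely, $\mathbf I-\mathbf B$ is invertible on every finite group of cells that exchanges no signal with the remaining cells.

\paragraph{Modeling spatial confounding.}
All moments in this section are conditional on the sites of all cells. The baseline $\mu_i$ is an arbitrary function of those sites. The environment $U$ is centered, with
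\begin{equation}\label{eq:field}
\Cov\{U(x_i),U(x_j)\}=c(x_i,x_j),\qquad c(x,x')=c_{\tau\tau'}(s'-s).
\end{equation}
The biological errors $\epsilon_i$ and measurement errors $e_i$ are centered and uncorrelated across cells, with each other, and with $U$. Their covariance matrices $\Sigma_\tau$ and $\Omega_\tau$ are unknown and may be singular. The functions $b_{\tau\tau'}$ and $c_{\tau\tau'}$ are unknown, continuous, even, and vanish at infinity. In particular, they may be any continuous functions of distance that tend to zero, provided $c$ is a covariance function. The environment may contain any number of fields at any spatial scales.

The substantive restriction is that \eqref{eq:field} does not involve other cells. It still permits some dependence between the environment and the locations. For example, take a Gaussian field and finitely many independently drawn sites, and reweight their joint law by $\exp\{\sum_i\gamma^\top U(x_i)\}$. Cells then gather where $\gamma^\top U$ is large. Given the sites, the field keeps its covariance and only its mean shifts, which $\mu_i$ absorbs. Because $\mu_i$ is unrestricted, mean expression is uninformative about $b$.

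\paragraph{Regular grids.}
Some irregularity is necessary. The following is a network version of the lattice result of \citet{huang2026}.

\begin{Pro}[Grids Are Uninformative]\label{prop:grid}
Let the cells occupy $\mathbb Z^d$, with one type or with two types in a checkerboard. Suppose $\mu_i=0$, the field and errors are jointly Gaussian, $c$ is summable over the grid, and $\sum_j\|b(x_i,x_j)\|<1$ for every $i$. For any other kernel $b'$ satisfying this inequality, there is a model with kernel $b'$ and a real-analytic covariance $c'$ under which the measurements have the same distribution.
\end{Pro}

\paragraph{Identifiability.}
For a cell type $\tau$, consider the condition
\begin{equation}\label{eq:cond}
\text{for every }v\ne0,\quad v^\top c_{\tau\tau}(\cdot)\,v\ \text{ is not a linear combination of the entries of }b_{\tau\tau}(\cdot).
\end{equation}
If cells of type $\tau$ do not signal to one another, \eqref{eq:cond} says only that $c_{\tau\tau}(0)$ is positive definite. For a single ligand it then says that the environment affects the ligand, which is the counterpart of the condition $\beta_{UX}>0$ in \citet{ni2026}.

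\begin{Thm}[Identifiability with Feedback]\label{thm:id}
Suppose type $\tau$ satisfies \eqref{eq:cond}. The kernels $b_{\tau'\tau}$ from $\tau$ to every type $\tau'$ are identifiable in each of the following settings.
\begin{enumerate}
\item[(a)] \emph{One tissue.} The sites and measurements form a stationary ergodic process on $\R^d$, and the kernels have bounded support. In every ball, each event concerning the sites that has positive probability under a unit-rate Poisson process for each type also has positive probability in the tissue. One realization then determines the kernels.
\item[(b)] \emph{Any amount of jitter.} The tissue is finite, with fixed types and at least $24p+8$ cells of each type, and $d\ge2$. The positions have a joint density, whose support may be arbitrarily small. The functions $b$ and $c$ are real-analytic away from zero displacement. The joint distribution of sites and measurements then determines the kernels.
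\end{enumerate}
The competing models need not satisfy \eqref{eq:cond}. If every type satisfies \eqref{eq:cond}, the whole network is identifiable.
\end{Thm}

Setting (b) includes Gaussian, exponential, and Mat\'ern functions, without requiring us to know which family is correct. It does not require any cells to be isolated or close together.

The mechanism is easiest to see with one ligand $L$, one response $Y$, and no feedback. For receiver $i$ and sender $l$,
\[
\Cov(Y_i,L_l)=c(x_i,x_l)+b(x_i,x_l)\Sigma+\sum_{k}b(x_i,x_k)\,c(x_k,x_l),
\]
where $k$ ranges over senders. The first two terms cannot be separated in an isolated pair. Adding a second sender $k$ changes the covariance by $b(x_i,x_k)c(x_k,x_l)$, and $c(x_k,x_l)$ is the observable covariance of two ligand levels. Under feedback the ligand levels are themselves responses, and the effect of a third cell becomes quadratic in the unknown kernel. Appendix~\ref{app:id} shows that this equation leaves one unknown matrix, which the effect of a fourth cell determines.

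Condition \eqref{eq:cond} cannot simply be dropped. Take two types with one gene each, $b_{12}=-b_{21}$, no signaling within types, $c=0$, and unit error variances. Then $\mathbf B^\top=-\mathbf B$ and $\Cov(\mathbf X)=(\mathbf I-\mathbf B^2)^{-1}$. With Gaussian errors and $\mu_i=0$, no arrangement of cells reveals which type activates and which inhibits.

\section{Estimation from One Tissue}\label{sec:rate}

We now return to the one-way signaling studied by \citet{ni2026} and ask how well the kernel can be estimated. We specialize to Poisson locations. In exchange, we drop \eqref{eq:field} and \eqref{eq:cond} and allow an arbitrary environment.

\subsection{Design}

The tissue is a $d$-dimensional cubic torus of volume $n$. The environment assigns to each position $s$ a distribution $Q_s$ of ligand vectors in $\R^p$ and a distribution $P_s$ of baseline responses in $\R$. These are fixed, unknown, and measurable in $s$. A random environment is handled by conditioning on it.

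Senders $(s_k,L_k)$ form a Poisson process with intensity $2\,ds\,Q_s(d\ell)$. Receivers $(r_i,V_i)$ form an independent Poisson process with intensity $dr\,P_r(dv)$. The densities 2 and 1 are chosen to simplify notation. We observe $(s_k,L_k)$ and $(r_i,Y_i)$, where
\begin{equation}\label{eq:oneway}
Y_i=\sum_k b(s_k-r_i)^\top L_k+V_i .
\end{equation}
One coordinate of $L_k$ may equal one, so that the presence of a sender has an effect apart from its ligands. The ligands may also be deterministic functions of position, with no cell-level noise.

Fix $\alpha,R>0$ and $M\ge1$, and put $m_8(s)=\int|\ell|^8Q_s(d\ell)+\int|v|^8P_s(dv)$. Let $\mathcal P_n$ contain all models in which $b$ vanishes outside $[-R,R]^d$, its supremum norm and its Sobolev $H^\alpha(\R^d)$ norm are at most $M$, and
\[
\frac1n\int m_8(s)\,ds\le M,\qquad
S:=\frac1n\iint\ell\ell^\top Q_s(d\ell)\,ds\succeq M^{-1}\mathbf I .
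\]

\subsection{The Estimator}

Consider first a single exposure $E$ with a known kernel, summed over the $N$ senders in range of a receiver. Let $\nu=\E N$ and let $m=\E E$, which depends on the local environment. Poisson moments give $\E\{(N-1-\nu)E\}=0$ and $\E\{(N-1-\nu)E^2\}=m^2$. Thus $(N-1-\nu)E$ is a valid instrument in every environment. If $t$ is the tissue average of $m^2$, its error is roughly $1/(t\sqrt n)$, while ordinary regression has bias at most of order $\sqrt t$. These are equal at $t=n^{-1/3}$. Our estimator makes this choice separately at each spatial frequency and in each ligand direction.

Fix a smooth, even, compactly supported $\varphi\ge0$ that is positive on $[-R,R]^d$ and has $\int\varphi^2=1$. Put $w=\varphi*\varphi$, and choose $\Lambda$ so that both functions are supported in $(-\Lambda/2,\Lambda/2)^d$. For $\omega\in(2\pi/\Lambda)\mathbb Z^d$, define
\[
\psi_\omega(h)=w(h)e^{-\mathrm i\omega\cdot h},\qquad \theta(\omega)=\int\psi_\omega(h)b(h)\,dh .
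\]
Split the senders by fair coin flips into a pilot set $\eta_0$ and a main set $\eta_1$. Compute
\begin{align*}
\hat S&=\frac1n\sum_{k\in\eta_1}L_kL_k^\top,\qquad
\hat f_j(\omega)=\frac1n\sum_{k\ne l\in\eta_j}\psi_\omega(s_l-s_k)L_lL_k^\top\quad(j=0,1),\\
\hat A(\omega)&=\frac1n\sum_iY_i\sum_{k\in\eta_1}\psi_\omega(s_k-r_i)L_k,\\
\hat T(\omega,\omega')&=\frac1n\sum_iY_i\sum_{l\in\eta_1}L_l\Big\{\sum_{k\in\eta_1\setminus\{l\}}\psi_\omega(s_k-r_i)\psi_{\omega'}(s_l-s_k)-\int\psi_\omega(s-r_i)\psi_{\omega'}(s_l-s)\,ds\Big\}.
\end{align*}
The Hermitian matrices $\hat f_j(\omega)$ have a common mean $f(\omega)$, the tapered spatial spectrum of mean ligand expression. Appendix~\ref{app:means} shows that
\begin{equation}\label{eq:means}
\E\hat A(\omega)=S\theta(\omega)+a(\omega),\qquad
\E\{\hat T(\omega,\omega')\mid\eta_0\}=f(\omega')\theta(\omega).
\end{equation}
The two-cell statistic has an unknown bias $a(\omega)$, which is small in directions where $f(\omega)$ is small. The three-cell statistic is unconfounded.

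Let
\[
\rho_n=\max\{n^{-1/3},\,n^{-2\alpha/(2\alpha+d)}\},\qquad
\mathcal W=\{\omega:|\omega|\le(n\rho_n)^{1/d}\},\qquad \lambda=K\rho_n,
\]
where $K\ge1$ is a tuning constant. Let $\Pi(\omega)$ project onto the eigenvectors of $\hat f_0(\omega)$ with eigenvalues above $\lambda$. With $^+$ denoting the Moore--Penrose inverse, put
\[
Z(\omega)=\hat f_0(\omega)\Pi(\omega),\qquad
\Gamma=\sum_{\omega\in\mathcal W}Z(\omega)^2,\qquad
J(\omega,\omega')=\Pi(\omega)\Gamma^+Z(\omega').
\]
For $\omega\in\mathcal W$, let $\hat\theta(\omega)$ solve the linear system
\begin{equation}\label{eq:est}
\{\mathbf I-\Pi(\omega)\}\{\hat A(\omega)-\hat S\hat\theta(\omega)\}
+\sum_{\omega'\in\mathcal W}J(\omega,\omega')\{\hat T(\omega,\omega')-\hat f_1(\omega')\hat\theta(\omega)\}=0,
\end{equation}
or be zero if the system is singular. Finally, set $\hat b(h)=\operatorname{Re}\{\Lambda^{-d}\sum_{\mathcal W}\hat\theta(\omega)e^{\mathrm i\omega\cdot h}\}/w(h)$ on $[-R,R]^d$, and zero elsewhere.

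\subsection{Results}

\begin{Thm}[Minimax Rate]\label{thm:rate}
There are constants $c_0,C>0$, not depending on $n$ or $K$, such that the following hold for every $K\ge1$ and all sufficiently large $n$.
\begin{enumerate}
\item[(a)] Every model in $\mathcal P_n$ satisfies $\Pr(\|\hat b-b\|_2^2>CK\rho_n)\le C/K$.
\item[(b)] If $M$ exceeds a constant depending only on $p$, then
\[
\inf_{\tilde b}\ \sup_{\mathcal P_n}\ \Pr(\|\tilde b-b\|_2^2\ge c_0\rho_n)\ge c_0,
\]
where the infimum is over all estimators. The term $n^{-1/3}$ already arises when $b$ is known up to its sign. The term $n^{-2\alpha/(2\alpha+d)}$ already arises in a constant environment. For $p\ge2$, both hold with one coordinate of $L_k$ equal to one.
\item[(c)] Construct $\check b$ in the same way from $\check\theta(\omega)=\hat f_1(0)^{-1}\hat T(\omega,0)$, using $|\omega|\le n^{1/(2\alpha+d)}$. Every model in $\mathcal P_n$ with $f(0)\succeq M^{-1}\mathbf I$ satisfies
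\[
\Pr(\|\check b-b\|_2^2>CKn^{-2\alpha/(2\alpha+d)})\le C/K .
\]
Part (c) remains true if we observe only noisy ligands $\tilde L_k$, drawn independently across cells with conditional mean $L_k$ and tissue-averaged eighth moment at most $M$.
\end{enumerate}
\end{Thm}

For a tissue section, $d=2$, and the minimax $L^2$ error is of order $n^{-1/6}$ whenever $\alpha\ge1/2$. In this range, learning the entire kernel is no harder in order than learning one coefficient. The condition in (c) says that local averages of mean ligand expression span $\R^p$ across the tissue. A strong environmental influence on the ligands therefore helps, and it restores the usual nonparametric rate. The difficult environments are faint ones. They bias a regression but supply only a weak instrument.

\section{Discussion}

In a linear model, irregular cell locations can supply the information that a known covariance supplies in CASPER. They identify the direction, sign, and spatial shape of signals, including those from several sender populations with correlated exposures. The information lies in how the association between two cells depends on the cells around them. Averaging onto a regular grid or reporting only pairwise summaries can discard it.

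The results have limits. Effects are linear, additive, and constant within a pair of cell types. Regulation inside a cell is absorbed into the kernels and is not resolved. Theorem~\ref{thm:id} assumes that every signaling cell and gene is measured, and it gives no rate. It does not contain the proposition of \citet{ni2026}, whose known covariance is built from the graph of observed cells and need not satisfy \eqref{eq:field}. Theorem~\ref{thm:rate} assumes that the environment does not alter cell density. We have not tested the estimator on data, and its constants may be large.

Two questions remain open. One is the minimax rate under feedback. The other is how much can be recovered when the environment controls cell density as freely as it controls expression.

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{Proof of Proposition~\ref{prop:grid}}

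The Neumann series for $(\mathbf I-\mathbf B)^{-1}$ converges, so $\mathbf X'=(\mathbf I-\mathbf B')\mathbf X$ is a centered Gaussian field with summable covariance. Its law is invariant under translations that preserve types. Because all the functions are even, it is also invariant under reflection through any cell.

For $m\in\mathbb Z^d$, let $\gamma_{\tau\tau'}(m)$ be the covariance of $\mathbf X'$ between a cell of type $\tau$ and the cell displaced from it by $m$, if that cell has type $\tau'$. Otherwise let it be zero. The block matrix $\gamma(m)$ is even and summable. It is also a covariance sequence. To see this, store each value of $\mathbf X'$ in the coordinates of its own type, fill the other coordinates with zeros, and shift the checkerboard at random. The result is stationary with covariance proportional to $\gamma$. Define
\[
c'(h)=\sum_{m\in\mathbb Z^d}\gamma(m)\prod_{j=1}^d\left\{\frac{\sin\pi(h_j-m_j)}{\pi(h_j-m_j)}\right\}^2 .
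\]
Its Fourier transform is the positive semidefinite Fourier series of $\gamma$ times a nonnegative, compactly supported function. Hence $c'$ is an even, real-analytic covariance function that vanishes at infinity. It agrees with $\gamma$ on $\mathbb Z^d$. A Gaussian environment with covariance $c'$, together with the kernel $b'$, $\Sigma'=0$, and the original measurement errors, reproduces the law of the measurements. \qed

\section{Proof of Theorem~\ref{thm:id}}\label{app:id}

Primes denote a second model with the same observable distribution.

\paragraph{Extending the equality of covariances.}
For a finite list of sites, let $\mathbf C$ be the block matrix of $c$, and let $\boldsymbol\Sigma$ and $\boldsymbol\Omega$ be the block-diagonal error covariances. If these cells exchange no signal with other cells, their measurements have conditional covariance
\[
\mathbf G=(\mathbf I-\mathbf B)^{-1}(\mathbf C+\boldsymbol\Sigma)(\mathbf I-\mathbf B)^{-\top}+\boldsymbol\Omega .
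\]
Put $\Delta=\det(\mathbf I-\mathbf B)$ and $\Psi=\Delta^2\Delta'^2(\mathbf G-\mathbf G')$. The entries of $\Psi$ are polynomials in the values of $b,c,b',c'$. Thus $\Psi$ is defined and continuous at every list, including lists with repeated sites. We claim that $\Psi=0$ for every list of at most $24p+8$ sites.

In setting (a), one realization determines the law of the process by the ergodic theorem. Fix a ball, and surround it by a shell wider than the signaling range of both models. On the event that the shell is empty, equality of the conditional covariances gives $\Psi=0$ almost surely for the cells in the ball. The assumption on the sites makes this true for Lebesgue-almost every list in the ball. Continuity proves the claim.

In setting (b), $\Psi$ for the whole tissue vanishes on a set of positive Lebesgue measure. It is real-analytic on the set of distinct positions, which is connected because $d\ge2$. It therefore vanishes there, and everywhere by continuity. Keep any chosen cells fixed, and move the others to infinity and away from one another. The block of $\Psi$ for the chosen cells converges to their own $\Psi$, multiplied by factors $\det\{\mathbf I-b(x,x)\}^2\det\{\mathbf I-b'(x,x)\}^2$. These factors are nonzero, which proves the claim.

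\paragraph{Expanding in the number of cells.}
Take four sites $x,y,z,w$, not necessarily distinct, and place $n_1,\ldots,n_4$ cells at them. In this paragraph $b,c,\Sigma,\Omega$ denote the $4\times4$ block matrices for these sites, and $D$ is block diagonal with blocks $n_j\mathbf I$. Then $\Delta=\det(\mathbf I-bD)$. Averaging \eqref{eq:sem} within each group shows that the four averages of the measurements have covariance
\[
H=(\mathbf I-bD)^{-1}(c+\Sigma D^{-1})(\mathbf I-Db^\top)^{-\,1}+\Omega D^{-1}.
\]
The determinant and adjugate of $\mathbf I-bD$ have degree at most $p$ in each $n_j$. Hence $n_1n_2n_3n_4\,\Delta^3\Delta'^3(H_{12}-H'_{12})$ is a polynomial of degree at most $6p+1$ in each $n_j$. By the claim, it vanishes on $\{1,\ldots,6p+2\}^4$, and so it vanishes identically. Since $\Delta=\Delta'=1$ at $D=0$, the rational functions $H_{12}$ and $H'_{12}$ coincide.

Put $g=c+b\Sigma+\Sigma b^\top$ and $k=g-b\Sigma$. Expanding at $D=0$ gives
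\[
H=(\Sigma+\Omega)D^{-1}+g+(bDg+kDb^\top)+(bDbDk^\top+bDgDb^\top+kDb^\top Db^\top)+\cdots .
\]
The first term is block diagonal. We compare the coefficients of $1$, $n_3$, and $n_3n_4$ in the $(1,2)$ block. At all sites, the two models have the same $g(x,y)$, the same
\begin{equation}\label{eq:three}
b(x,z)g(y,z)^\top+k(x,z)b(y,z)^\top,
\end{equation}
and the same $\Phi(z,w)+\Phi(w,z)$, where
\begin{equation}\label{eq:four}
\begin{aligned}
\Phi(z,w)={}&b(x,z)b(z,w)k(y,w)^\top+b(x,z)g(z,w)b(y,w)^\top\\
&+k(x,z)b(w,z)^\top b(y,w)^\top .
\end{aligned}
\end{equation}

\paragraph{The third cell.}
From now on $z$ and $w$ have type $\tau$, and $\Sigma,\Sigma'$ are the error covariances of this type. Write $g_z=g(\cdot,z)$, and similarly $b_z,b'_z,k'_z$. Their columns are functions of the site. By a functional we mean a finite linear combination of evaluations of coordinates. Every linear functional on a finite-dimensional space of functions has this form.

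On sites of type $\tau$, evenness gives $g_{\tau\tau}=c_{\tau\tau}+b_{\tau\tau}\Sigma+\Sigma b_{\tau\tau}^\top$. Suppose $g_zv=b_zu$ on those sites. Then $v^\top c_{\tau\tau}v=v^\top b_{\tau\tau}(u-2\Sigma v)$, and \eqref{eq:cond} forces $v=0$. Thus
\begin{equation}\label{eq:inj}
g_zv=b_zu\ \text{ on sites of type }\tau\quad\Longrightarrow\quad v=0 .
\end{equation}

Let $\ell$ be any functional that annihilates the columns of $g_z$ and $b_z$, and let $q=\ell b'_z$, a row vector. Apply $\ell$ in the variable $x$ to the equality of \eqref{eq:three} between the two models. This gives $g_zq^\top=b'_z\Sigma'q^\top$. Applying $\ell$ again gives $q\Sigma'q^\top=0$. As $\Sigma'$ is positive semidefinite, $\Sigma'q^\top=0$. Hence $g_zq^\top=0$, and $q=0$ by \eqref{eq:inj}. It follows that the columns of $b'_z$ lie in the span of those of $g_z$ and $b_z$:
\[
b'_z=g_zA+b_zF .
\]
By translation invariance, the same matrices $A$ and $F$ serve at every site of type $\tau$.

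By \eqref{eq:inj}, there is a vector of functionals that maps $g_z$ to $\mathbf I$ and $b_z$ to zero. It maps $b'_z$ to $A$. Applying it to \eqref{eq:three} in the variable $y$ yields $b_z=b'_z+k'_zA^\top$, that is,
\begin{equation}\label{eq:gauge}
b'_z(\mathbf I-\Sigma'A^\top)=b_z-g_zA^\top .
\end{equation}
It remains to show that $A=0$.

\paragraph{The fourth cell.}
Let $z$ and $w$ have different positions. On sites of type $\tau$, the columns of $g_z$ and $b_z$ are even about the position of $z$, and those of $g_w$ and $b_w$ are even about the position of $w$. A function that is even about two points is periodic, so it is zero if it vanishes at infinity. The two spans therefore meet only in zero. Together with \eqref{eq:inj}, this gives a vector of functionals $\mathcal L_z$ with
\[
\mathcal L_zg_z=\mathbf I,\qquad \mathcal L_zb_z=\mathcal L_zg_w=\mathcal L_zb_w=0 .
\]
Define $\mathcal L_w$ by exchanging $z$ and $w$.

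Apply $\mathcal L_z$ in $x$ and $\mathcal L_w$ in $y$ to $\Phi(z,w)+\Phi(w,z)$. In both models $\Phi(w,z)$ is annihilated, because its dependence on $x$ is through the columns of $g_w$ and $b_w$. In the first model $\Phi(z,w)$ is also annihilated, because every term of \eqref{eq:four} contains $b(x,z)$ or $b(y,w)$. In the second model $\mathcal L_zb'_z=A$ and $\mathcal L_zk'_z=\mathbf I-A\Sigma'$, and likewise at $w$. Therefore
\[
0=Ab'(z,w)(\mathbf I-\Sigma'A^\top)+Ag(z,w)A^\top+(\mathbf I-A\Sigma')b'(w,z)^\top A^\top .
\]
Substitute \eqref{eq:gauge} in the first and last terms, and use $g(w,z)^\top=g(z,w)$. The result is
\[
A\,g_{\tau\tau}(h)A^\top=A\,b_{\tau\tau}(h)+b_{\tau\tau}(h)^\top A^\top
\]
for all $h\ne0$, and for $h=0$ by continuity. If $A\ne0$, choose $u$ with $v=A^\top u\ne0$. Multiplying by $u^\top$ and $u$ gives $v^\top c_{\tau\tau}v=2v^\top b_{\tau\tau}(u-\Sigma v)$, which contradicts \eqref{eq:cond}. Hence $A=0$, and \eqref{eq:gauge} gives $b'_z=b_z$. \qed

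\section{Proof of Theorem~\ref{thm:rate}}

Constants $C$ depend only on $d,p,\alpha,R,M$, and the taper. We take $n$ large enough that the side of the torus exceeds $10\Lambda$ and $\lambda\le1$. The sets $\eta_0$ and $\eta_1$ are independent Poisson processes with intensity $ds\,Q_s(d\ell)$. We use the Mecke formula \citep[Theorem~4.4]{last2017}: for a Poisson process $\eta$ with intensity $\mu$,
\[
\E\sum_{x_1,\ldots,x_m\in\eta\ \text{distinct}}F(x_1,\ldots,x_m,\eta)=\int\E F\Big(x_1,\ldots,x_m,\eta+\sum_j\delta_{x_j}\Big)\,d\mu^m .
\]

\subsection{Means}\label{app:means}

Let $u(s)=\int\ell\,Q_s(d\ell)$, and let $y(r)=\int v\,P_r(dv)+2\int b(h)^\top u(r+h)\,dh$ be the mean response at $r$. The tissue averages of $|u|^2$ and $y^2$ are at most $C$. The Mecke formula gives $\E\hat S=S$ and the first identity in \eqref{eq:means}, with
\[
f(\omega)=\frac1n\iint\psi_\omega(s'-s)u(s')u(s)^\top ds\,ds',\qquad
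a(\omega)=\frac1n\iint\psi_\omega(s-r)u(s)y(r)\,ds\,dr .
\]
For $\hat T$, apply the formula to the receiver and to sender $l$, placed at $r$ and $s'$. The expression in braces becomes a centered sum over $\eta_1$. It is independent of the two added marks and of $\eta_0$. Its covariance with $\sum_{k\in\eta_1}b(s_k-r)^\top L_k$ is $\int\psi_\omega(s-r)\psi_{\omega'}(s'-s)u(s)^\top b(s-r)\,ds$. Multiplying by $u(s')/n$ and integrating over $r$ and $s'$ gives $f(\omega')\theta(\omega)$. This proves \eqref{eq:means}.

To bound the bias, put $\tilde u(t,\omega)=\int\varphi(x)e^{-\mathrm i\omega\cdot x}u(t+x)\,dx$, and define $\tilde y$ in the same way. Since $w=\varphi*\varphi$,
\[
f(\omega)=\frac1n\int\tilde u\tilde u^*\,dt,\qquad a(\omega)=\frac1n\int\tilde u\,\overline{\tilde y}\,dt .
\]
Thus $f(\omega)$ is positive semidefinite. Let $e(\omega)=n^{-1}\int|\tilde y|^2dt$. Parseval's identity and the Cauchy--Schwarz inequality give, for every orthogonal projection $P$,
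\begin{equation}\label{eq:bias}
\sum_\omega\tr f(\omega)\le C,\qquad\sum_\omega e(\omega)\le C,\qquad |Pa(\omega)|^2\le e(\omega)\,\|Pf(\omega)P\| .
\end{equation}
Multiplication by $w$ followed by periodization is bounded in Sobolev norm, so
\begin{equation}\label{eq:sob}
\sum_\omega(1+|\omega|^2)^\alpha|\theta(\omega)|^2\le C .
\end{equation}

\subsection{Variances}

\begin{Lem}\label{lem:var}
For every $\omega$ and $j=0,1$,
\[
\E\|\hat S-S\|^2+\E|\hat A(\omega)-\E\hat A(\omega)|^2\le C/n,\qquad \E\|\hat f_j(\omega)-f(\omega)\|^4\le C/n^2 .
\]
There is a function $\Xi$ of $\eta_0$, with $\E\Xi\le C$, such that for every $\omega$ and every finitely supported complex sequence $z$ depending only on $\eta_0$,
\[
\E\Big[\Big\|\sum_{\omega'}z_{\omega'}\{\hat f_1(\omega')-f(\omega')\}\Big\|^2+\Big|\sum_{\omega'}z_{\omega'}\{\hat T(\omega,\omega')-f(\omega')\theta(\omega)\}\Big|^2\,\Big|\,\eta_0\Big]\le\frac{C\Xi}{n}\sum_{\omega'}|z_{\omega'}|^2 .
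\]
\end{Lem}

\begin{proof}
Partition the torus into congruent cubes $q$ of side between 1 and 2. Let $q^+$ be the set of points within distance $\Lambda$ of $q$ in the supremum norm. Let $N_q$ be one plus the sum of $1+|L_k|$ over main senders in $q^+$ and of $1+|V_i|$ over receivers in $q^+$. Define $N^0_q$ in the same way from the pilot senders. Conditioning on the Poisson counts shows that
\[
\E N_q^8+\E(N_q^0)^8\le C\beta_q,\qquad\text{where }\ \beta_q=1+\int_{q^+}m_8\quad\text{and}\quad\sum_q\beta_q\le Cn .
\]
Put $\Xi=1+n^{-1}\sum_q(N_q^0)^8$.

Each statistic has the form $n^{-1}\sum_q\zeta_q$. Here $\zeta_q$ collects the terms whose receiver lies in $q$, or whose sender $k$ does in the case of $\hat S$ and $\hat f_j$. It depends only on cells in $q^+$. The cubes can be divided into a bounded number of classes within which the $\zeta_q$ are independent, both unconditionally and given $\eta_0$. The variance is therefore at most $Cn^{-2}\sum_q\E|\zeta_q|^2$, and likewise conditionally.

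We have $\sum_{r_i\in q}|Y_i|\le CN_q(N_q+N_q^0)$. For $\hat S$ and $\hat A$ this gives $|\zeta_q|\le C(N_q+N^0_q)^3$, which proves the first bound. For $\hat f_j$ we have $|\zeta_q|\le C(N_q+N_q^0)^2$. The fourth central moment of an independent sum is at most $C\sum\E|\zeta_q|^4+C(\sum\E|\zeta_q|^2)^2\le Cn^2$, which proves the second.

For the last bound, put $\psi=\sum z_{\omega'}\psi_{\omega'}$, so that $\|\psi\|_2^2\le C\sum|z_{\omega'}|^2$. Let $D_q=\sum|\psi(s_l-s_k)|^2$, summed over distinct main senders in $q^+$. By Cauchy--Schwarz, the contribution of $q$ is at most $CN_q^2D_q^{1/2}$ for $\hat f_1$. For $\hat T$ it is at most $CN_q(N_q+N_q^0)(N_q^2D_q^{1/2}+N_q\|\psi\|_2)$. In both cases
\[
|\zeta_q|^2\le C\{N_q^8+(N_q^0)^8\}(D_q+\|\psi\|_2^2).
\]
The Mecke formula gives $\E(D_q\mid\eta_0)\le C\|\psi\|_2^2$ and
\[
\E(N_q^8D_q\mid\eta_0)\le C\iint_{q^+\times q^+}|\psi(s'-s)|^2\{\E N_q^8+m_8(s)+m_8(s')\}\,ds\,ds'\le C\beta_q\|\psi\|_2^2 .
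\]
Summing over $q$ completes the proof.
\end{proof}

\subsection{Upper Bounds}

\paragraph{The weights.}
By construction, $\Pi(\omega)\preceq\lambda^{-2}Z(\omega)^2$, so $\sum_{\mathcal W}\Pi(\omega)\preceq\lambda^{-2}\Gamma$. Also,
\[
\sum_{\omega'}J(\omega,\omega')\hat f_0(\omega')=\Pi(\omega),\qquad
\sum_{\omega'}J(\omega,\omega')J(\omega,\omega')^*=\Pi(\omega)\Gamma^+\Pi(\omega).
\]
It follows that
\begin{equation}\label{eq:J}
\Big\|\sum_{\omega'}J(\omega,\omega')J(\omega,\omega')^*\Big\|\le\lambda^{-2},\qquad
\sum_{\omega,\omega'}\|J(\omega,\omega')\|_F^2=\tr\Big\{\Gamma^+\sum_\omega\Pi(\omega)\Big\}\le p\lambda^{-2}.
\end{equation}
The second bound is the reason that the number of frequencies does not enter the variance of the three-cell part.

\paragraph{The linear system is well conditioned.}
For any orthogonal projection $\Pi$, the matrix $(\mathbf I-\Pi)S+\Pi$ is block triangular with respect to $\Pi$. Since $M^{-1}\mathbf I\preceq S\preceq M\mathbf I$, its inverse has norm at most a constant $C_1$. Put $\varepsilon=1/(4C_1)$, and let $\mathcal F=\{\omega\in\mathcal W:\|f(\omega)\|>\lambda/2\}$. By \eqref{eq:bias}, $|\mathcal F|\le C/\lambda$. Consider the event
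\[
\max_{\mathcal W}\|\hat f_0-f\|\le\lambda/2,\qquad
\sum_{\mathcal F}\|\hat f_1-\hat f_0\|^2\le\varepsilon^2\lambda^2,\qquad
\|\hat S-S\|^2\le\varepsilon^2\lambda .
\]
We have $|\mathcal W|\le Cn\rho_n$ and $n\rho_n^3\ge1$. By Lemma~\ref{lem:var} and Markov's inequality, this event fails with probability at most
\[
\frac{Cn\rho_n}{n^2\lambda^4}+\frac{C}{n\lambda^3}+\frac{C}{n\lambda}\le\frac CK .
\]
On the event, $Z(\omega')=0$ outside $\mathcal F$. The matrix of the system \eqref{eq:est} is
\[
G(\omega)=(\mathbf I-\Pi)S+\Pi+(\mathbf I-\Pi)(\hat S-S)+\sum_{\omega'\in\mathcal F}J(\omega,\omega')\{\hat f_1(\omega')-\hat f_0(\omega')\},
\]
where $\Pi=\Pi(\omega)$. Each of the last two terms has norm at most $\varepsilon$, using \eqref{eq:J} for the sum. Hence $\|G(\omega)^{-1}\|\le2C_1$.

\paragraph{Proof of (a).}
Equations \eqref{eq:means} and \eqref{eq:est} give
\begin{align*}
G(\omega)\{\hat\theta(\omega)-\theta(\omega)\}={}&(\mathbf I-\Pi)a(\omega)+(\mathbf I-\Pi)(S-\hat S)\theta(\omega)+(\mathbf I-\Pi)\{\hat A(\omega)-\E\hat A(\omega)\}\\
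&+\sum_{\omega'}J(\omega,\omega')\{\hat T(\omega,\omega')-f(\omega')\theta(\omega)\}\\
&+\sum_{\omega'}J(\omega,\omega')\{f(\omega')-\hat f_1(\omega')\}\theta(\omega).
\end{align*}
We bound the sum over $\mathcal W$ of the squared norm of each term.

On the event above, $\|(\mathbf I-\Pi)f(\omega)(\mathbf I-\Pi)\|\le3\lambda/2$. The first term therefore contributes at most $C\lambda$ by \eqref{eq:bias}, and the second at most $C\lambda$ by \eqref{eq:sob}. The third has expected contribution at most $C|\mathcal W|/n\le C\rho_n$. For the last two, condition on $\eta_0$ and apply Lemma~\ref{lem:var} entry by entry. By \eqref{eq:J} and the boundedness of $\theta$, their expected contribution is at most $C/(n\lambda^2)\le C\rho_n$.

Markov's inequality now gives $\sum_{\mathcal W}|\hat\theta-\theta|^2\le C\lambda$ with probability at least $1-C/K$. By \eqref{eq:sob}, the omitted frequencies contribute at most $C(n\rho_n)^{-2\alpha/d}\le C\rho_n$. Since $w$ is bounded below on $[-R,R]^d$, Parseval's identity proves (a).

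\paragraph{Proof of (c).}
We have
\[
\check\theta(\omega)-\theta(\omega)=\hat f_1(0)^{-1}\big[\hat T(\omega,0)-f(0)\theta(\omega)+\{f(0)-\hat f_1(0)\}\theta(\omega)\big].
\]
By Lemma~\ref{lem:var}, $\|\hat f_1(0)^{-1}\|\le2M$ with probability at least $1-C/n$, and the bracket has mean square at most $C/n$. There are at most $Cn^{d/(2\alpha+d)}$ frequencies. Markov's inequality and \eqref{eq:sob} prove the bound.

With noisy ligands, take $(L_k,\tilde L_k)$ as the mark and use $\tilde L_k$ in the statistics. The calculations of the means of $\hat f_1$ and $\hat T$ involve each sender's mark only through its mean $u(s)$, so those means are unchanged. The proof of Lemma~\ref{lem:var} applies with $|L_k|+|\tilde L_k|$ in place of $|L_k|$.

\subsection{Lower Bound}

In both constructions only the first coordinate $\ell_k$ of $L_k$ has an effect. If $p\ge2$, the second coordinate equals one, and any others are independent standard normal variables.

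\paragraph{A faint environment hides the sign.}
Let $\kappa=\varphi_0*\varphi_0$, where $\varphi_0$ is smooth, even, and supported in $[-R/2,R/2]^d$, with $\int\varphi_0^2=1$. Let $\xi$ be a centered Gaussian field on the torus with covariance $\kappa$. For $0<\delta\le1$, define two models by
\[
\ell_k\mid\xi\sim\mathcal N(\delta\xi(s_k),1),\qquad
V_i\mid\xi\sim\mathcal N(\pm\xi(r_i),1),\qquad
b_\pm=\mp\delta\kappa\,(1,0,\ldots,0)^\top .
\]
Since $\E\xi(s)^8=105$, the event $n^{-1}\int\xi^8\le1050$ has probability at least $0.9$. On this event the tissue average of $m_8$ is at most a constant depending on $p$, and $n^{-1}\int\xi^2<6$. For $p\ge2$, the leading $2\times2$ block of $S$ has determinant at least one and trace at most eight. In every case $S\succeq\mathbf I/8$. Both models therefore lie in $\mathcal P_n$ on this event, provided $M$ is large enough and $\delta$ is small.

Now integrate out $\xi$ and condition on the positions. Let $\mathbf K_{RS}$ and $\mathbf K_{SS}$ be the matrices of $\kappa$ for receiver--sender and sender--sender pairs. Under both models, $\boldsymbol\ell\sim\mathcal N(0,\mathbf I+\delta^2\mathbf K_{SS})$. Given $\boldsymbol\ell$, the responses are Gaussian with a common covariance that is at least $\mathbf I$. Their means are $\pm\mathbf m$, where
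\[
\mathbf m=\delta\mathbf K_{RS}\{(\mathbf I+\delta^2\mathbf K_{SS})^{-1}-\mathbf I\}\boldsymbol\ell
=-\delta^3\mathbf K_{RS}\mathbf K_{SS}(\mathbf I+\delta^2\mathbf K_{SS})^{-1}\boldsymbol\ell .
\]
The causal effect and the confounding cancel to first order. The Kullback--Leibler divergence between the two laws of the data is at most
\[
2\,\E|\mathbf m|^2\le2\delta^6\,\E\|\mathbf K_{RS}\mathbf K_{SS}\|_F^2\le Cn\delta^6 .
\]
The last step holds because the squared norm of each row is at most the cube of the number of senders within supremum distance $2R$ of that receiver.

Take $\delta$ to be a small constant times $n^{-1/6}$. By Pinsker's inequality, the total variation distance is then at most $0.1$. Every estimator therefore errs by at least $\delta\|\kappa\|_2$ with probability at least $0.45$ under one of the two laws. Environments outside $\mathcal P_n$ have probability at most $0.1$. Hence this error has probability at least $0.35$ under some fixed model in $\mathcal P_n$.

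\paragraph{The nonparametric term.}
Let $\ell_k$ and $V_i$ be standard normal at every position. The divergence between the models with kernels $b$ and $b'$ is then $n\|b-b'\|_2^2$. Put $h=n^{-1/(2\alpha+d)}$. Place $m\asymp h^{-d}$ disjoint translates of a smooth bump, of width $h$ and height $\gamma h^\alpha$, in $[-R,R]^d$. Every subset of them sums to a kernel with $L^2$ norm at most $C\gamma h^\alpha$ and $H^j$ norm at most $C\gamma h^{\alpha-j}$ for a fixed integer $j>\alpha$. By interpolation, its $H^\alpha$ norm is at most $C\gamma$.

The Varshamov--Gilbert lemma gives at least $2^{m/8}$ subsets, any two of which differ in at least $m/8$ bumps. The corresponding kernels have pairwise squared distances of order $\gamma^2h^{2\alpha}$ and pairwise divergences at most $C\gamma^2m$. For small $\gamma$, these divergences are less than one tenth of the logarithm of the number of kernels. Fano's method \citep[Lemma~2.9 and Theorem~2.5]{tsybakov2009} then bounds below, by a positive constant, the worst-case probability of a squared error of order $h^{2\alpha}=n^{-2\alpha/(2\alpha+d)}$. Taking the larger of the two lower bounds proves (b). \qed

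\end{document}
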